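# On the Exact Conditions for Consistency of the Mutual Nearest Neighbors Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guyader and Hengartner (2013) proved that the mutual nearest neighbors regression estimate is consistent when the design is asymptotically doubling, the response is bounded and the regression function is almost everywhere continuous. We give a necessary and sufficient condition for consistency, which applies to every design on $\mathbb R^d$ and asks only for a second moment of the response. The condition can fail: no deterministic choice of the number $k$ of neighbors is universally consistent, although a data-driven choice is. For the singular design that these authors left open, the threshold is $\log k\sim\sqrt{2\log n}$. We also extend their minimax rate from doubling designs to all compactly supported designs of finite relative entropy with respect to a doubling measure. Matching lower bounds show that entropy is the right quantity.

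**Keywords:** nonparametric regression, mutual nearest neighbors, universal consistency, doubling measures, relative entropy

## 1. Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent pairs in $\mathbb R^d\times\mathbb R$ with a common distribution such that $\mathbb EY^2<\infty$. Write $\mu$ for the law of $X$, called the design, and $m(x)=\mathbb E[Y\mid X=x]$ for the regression function. The closed Euclidean ball with center $x$ and radius $r$ is $B(x,r)$.

Fix $1\le k\le n$ and put $X_0=X$. For $z\in\mathbb R^d$, let $R(z)$ be the smallest $r\geq 0$ such that $B(z,r)$ contains at least $k+1$ of $X_0,\dots,X_n$. Thus $R(X_i)$ is the distance from $X_i$ to its $k$-th nearest neighbor among the other $n$ points. Two distinct indices are *mutual neighbors*, written $i\sim j$, if
$$\|X_i-X_j\|\le\min\{R(X_i),R(X_j)\}.$$
With $M=\#\{i:i\sim0\}$ and $0/0=0$, the mutual nearest neighbors (MNN) estimate and its risk are
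$$m_n(X)=\sum_{i=1}^nW_iY_i,\qquad W_i=\frac{\mathbf 1_{\{i\sim0\}}}{M},\qquad \mathcal E_{n,k}=\mathbb E[m_n(X)-m(X)]^2 .$$
This definition keeps all tied points. In the absence of distance ties, for instance when $X$ has a density, it is exactly the estimate of Guyader and Hengartner (2013). All our counterexamples are free of ties.

Call a sequence $k=k_n$ *admissible* if $k\to\infty$ and $k/n\to0$. By Stone (1977), the ordinary $k$ nearest neighbors ($k$NN) estimate is then universally consistent, meaning that its risk tends to zero for every distribution with $\mathbb EY^2<\infty$. For $d\ge2$, Lipschitz $m$ and bounded conditional variance, it also attains the minimax rate $n^{-2/(d+2)}$ under every compactly supported design (see Györfi et al., 2002, Chapter 6).

Mutual neighbors were used for clustering by Chidananda Gowda and Krishna (1978), and their regression theory is due to Guyader and Hengartner (2013). These authors proved consistency for asymptotically doubling $\mu$, bounded $Y$ and almost everywhere continuous $m$, and obtained the minimax rate for doubling $\mu$. They pointed out that Stone's domination condition is hard to check for MNN. They also exhibited a singular design for which they could not decide consistency.

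To our knowledge, these results have not been improved. Kim (2016) develops a Bayesian version of the rule. Von Luxburg et al. (2014) show that degrees in the mutual graph are of order $k$ for regular densities. Györfi et al. (2026) study consistency under a fixed design through balls of fixed mass, as we do, but for the ordinary rule, whose number of neighbors is not random.

In Section 2, we verify Stone's condition, characterize consistency, and show that universal consistency fails. In Section 3, we replace the doubling assumption by an entropy condition, prove that this condition is sharp, and treat data-splitting. Section 4 contains the proofs.

## 2. Consistency

We say that the MNN estimate is *consistent for $\mu$* if $\mathcal E_{n,k_n}\to0$ for every distribution of $(X,Y)$ with design $\mu$ and $\mathbb EY^2<\infty$. Stone's domination condition turns out never to be the obstacle.

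**Proposition 1** *For every distribution, all $1\le k\le n$ and every Borel function $g\ge0$,*
$$\mathbb E\Big[\sum_{i=1}^nW_i\,g(X_i,Y_i)\Big]\le9^d\,\mathbb E\,g(X,Y).$$

What can go wrong is that $X$ has too few mutual neighbors. For $0<\alpha<1$, define
$$r_\alpha(x)=\min\{r\ge0:\mu(B(x,r))\ge\alpha\},\qquad V_\alpha(x)=\mu\big(B(x,r_\alpha(x)/2)\big).$$
Guyader and Hengartner observed that the observations within half the neighbor radius of $X$ are mutual neighbors of $X$. This suggests $nV_{k/n}(X)$ as a lower estimate of $M$. Our main result shows that this quantity decides consistency completely.

**Theorem 1** *Let $\mu$ be any probability measure on $\mathbb R^d$ and let $(k_n)$ be admissible. The following are equivalent:*

(i) *the MNN estimate is consistent for $\mu$;*

(ii) *$M\to\infty$ in probability;*

(iii) *$nV_{k_n/n}(X)\to\infty$ in probability.*

Condition (iii) does not involve the sample. Here are two cases in which it holds.

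**Corollary 1** *Let $(k_n)$ be admissible.*

(i) *Suppose that $\liminf_{h\to0}\mu(B(x,h/2))/\mu(B(x,h))>0$ for $\mu$-almost every $x$, as is the case when $\mu$ has a density. Then the MNN estimate is consistent for $\mu$. If also $Y$ is bounded and $k_n/\log n\to\infty$, then $m_n(X)\to m(X)$ almost surely.*

(ii) *Suppose that $\liminf_{h\to0}\log\mu(B(x,h))/\log h>0$ for $\mu$-almost every $x$, and that $k_n/\log n\to\infty$. Then the MNN estimate is consistent for $\mu$.*

Part (i) removes the continuity assumption from Theorems 1 and 2 of Guyader and Hengartner (2013), and the boundedness assumption from their Theorem 2. Part (ii) needs no doubling property, only a positive lower local dimension. The next theorem shows that some assumption on $\mu$ is unavoidable, and that the logarithm in part (ii) is sharp.

**Theorem 2** *For every $d\ge1$ and every sequence $1\le k_n\le n$, there is a distribution with compactly supported design, no ties, bounded $Y$ and Lipschitz $m$ such that $\limsup_n\mathcal E_{n,k_n}>0$.*

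*If $(k_n)$ is admissible, one may take $m$ constant, $\mathbb V[Y\mid X]=1$, and*
$$\limsup_n\mathbb P(M=1)\ge\frac1{2e}.$$
*If in addition $\liminf_n k_n/\log n<\infty$, one may also require $\mu(B(x,h))\le6h^s$ for some $s>0$ and all $x$ and $h$.*

For admissible sequences, the failure thus occurs on the event that $X$ has exactly one mutual neighbor. It cannot be repaired by changing the value of the estimate on $\{M=0\}$.

We close this section with the design left open by Guyader and Hengartner (2013, Section 2).

**Theorem 3** *Let $\mu$ be the law of $\sum_{j\ge1}2U_j3^{-j}$, where the $U_j$ are independent Bernoulli variables with $\mathbb P(U_j=1)=j/(j+1)$. For admissible $(k_n)$, the MNN estimate is consistent for $\mu$ if and only if*
$$\liminf_{n\to\infty}\frac{\log k_n}{\sqrt{2\log n}}\ge1 .$$

On this design, $k_n=\lceil n^\gamma\rceil$ works for every $0<\gamma<1$, while no power of $\log n$ does.

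## 3. Rates of Convergence

A probability measure $\nu$ is *doubling with constant $p\in(0,1]$* if $\nu(B(x,h/2))\ge p\,\nu(B(x,h))$ for all $h>0$ and all $x$ in its support. The uniform law on a convex body is doubling with $p=2^{-d}$, as one sees by contracting towards $x$.

We do not ask that the design be doubling. We ask only that it have a density $f$ with respect to some doubling $\nu$, with finite relative entropy $\int f\log f\,d\nu$. The estimate makes no use of $\nu$. Throughout, $d'=\max(d,2)$.

**Theorem 4** *Let $\mu$ have compact support of diameter at most $2\rho$, and relative entropy $H<\infty$ with respect to a probability measure that is doubling with constant $p$. Suppose that, on the support of $\mu$, the function $m$ is $C$-Lipschitz, $|m|\le L$ and $\mathbb V[Y\mid X=x]\le\sigma^2$. Then, for all $1\le k\le n$,*
$$\mathcal E_{n,k}\le\frac{100\sigma^2}{p^5k}+36\rho^2C^2\Big(\frac kn\Big)^{2/d'}+2L^2e^{-p^5k/48}+\frac{4\sigma^2+2L^2}{k}\,\eta(k/n).$$
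*Here the function $\eta$ depends only on $\mu$ and $p$, and satisfies $0\le\eta\le28p^{-8}H$ and $\lim_{t\to0}\eta(t)=0$.*

**Corollary 2** *In this setting, let $d\ge2$, $\rho,C,\sigma>0$ and $k_n\sim(\sigma/(\rho C))^{2d/(d+2)}n^{2/(d+2)}$. With $\Lambda=100p^{-5}+36$,*
$$\mathcal E_{n,k_n}\le(\Lambda+o(1))\Big(\frac{(\rho C)^d\sigma^2}{n}\Big)^{2/(d+2)}.$$

The case $\nu=\mu$, where $H=0$, is the setting of Theorem 3 of Guyader and Hengartner (2013), and we recover their bound with larger constants. Taking $\nu$ uniform on a cube covers every compactly supported Lebesgue density with $\int f\log^+f<\infty$. Such a density may vanish or be unbounded, and its support may have any shape. Note that $\Lambda$ does not depend on $H$.

The entropy is not an artifact of the proof. For a class $\mathcal G$ of densities on $Q=[0,1]^d$, let $\mathcal E_{n,k}(\mathcal G)$ be the supremum of the risk over the distributions with design density in $\mathcal G$, $|Y|\le2$ and 1-Lipschitz $m$.

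**Theorem 5**

(i) *Let $\mathcal G_H=\{f:\int_Q f\log f\le H\}$. For all $H\ge1$ and $1\le k\le n$,*
$$\mathcal E_{n,k}(\mathcal G_H)\asymp\min\Big(1,\frac Hk\Big)+\Big(\frac kn\Big)^{2/d'},$$
*with constants depending only on $d$. In particular, $\min_k\mathcal E_{n,k}(\mathcal G_H)\asymp(H/n)^{2/(d'+2)}$ for $1\le H\le n$.*

(ii) *Let $\Phi\ge0$ be nondecreasing with $\Phi(t)=o(t\log t)$ as $t\to\infty$, and let $\mathcal G=\{f:\int_Q\Phi(f)\le\Phi(2)+1\}$. Then*
$$n^{2/(d'+2)}\min_k\mathcal E_{n,k}(\mathcal G)\to\infty .$$

Hence, for $d\geq2$, the minimax rate holds uniformly under a bound on $\int f\log f$, but not under an integral constraint of slower growth. Part (i) also shows that the exponent $1/2$ found by Guyader and Hengartner for $d=1$ cannot be improved on $\mathcal G_H$.

Finally, let the data choose $k$. We use the splitting scheme of Györfi et al. (2002, Chapter 7), as Guyader and Hengartner do, after truncating all responses to $[-\log n,\log n]$. Build the MNN estimates with $k=1,\dots,\lfloor n/2\rfloor$ from the first $\lfloor n/2\rfloor$ pairs. Let $\hat m_n$ be the one with the smallest squared prediction error on the remaining pairs.

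**Theorem 6** *For every distribution with $\mathbb EY^2<\infty$, we have $\mathbb E[\hat m_n(X)-m(X)]^2\to0$. If the distribution is as in Corollary 2 and $Y$ is bounded, then $\hat m_n$ satisfies the bound of that corollary with $3\Lambda$ in place of $\Lambda$.*

## 4. Proofs

We write $\mathrm{Bin}(n,q)$ for a binomial variable. Several lower bounds use the *pure noise model*, in which $Y$ is uniform on $\{0,2\}$ and independent of $X$. In this model $m=1$ and
$$\mathcal E_{n,k}=\mathbb E\big[1/\max(M,1)\big].\tag{1}$$

### 4.1 Proofs of Proposition 1 and Theorem 1

The functions $R$ and $r_\alpha$ are 1-Lipschitz, since $B(x,r)\subset B(y,r+\|x-y\|)$. For any 1-Lipschitz $r:\mathbb R^d\to[0,\infty)$, set
$$A_r(x)=\{y:\|x-y\|\le\min(r(x),r(y))\}.$$
The relation $y\in A_r(x)$ is symmetric, and the Lipschitz property gives
$$B(x,r(x)/2)\subset A_r(x),\qquad x\in A_r(y)\ \Rightarrow\ r(x)\ge r(y)/2.\tag{2}$$

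The second fact lets us adapt to variable radii the covering argument of Devroye and Wagner (1980) and Spiegelman and Sacks (1980) for kernel estimates. Put $\kappa_\theta=(1+8/\theta)^d$. By the usual volume bound, a ball of radius $t$ can be partitioned into at most $\kappa_\theta$ Borel sets of diameter at most $\theta t/2$.

**Lemma 1** *Let $\lambda$ be a probability measure, let $r\ge0$ be 1-Lipschitz and let $0<\theta\le1$. Suppose that $\lambda(B(x,\theta r(x)))>0$ for $\lambda$-almost every $x$. Then, for every $y$,*
$$\int_{A_r(y)}\frac{\lambda(dx)}{\lambda(B(x,\theta r(x)))}\le\kappa_\theta,\qquad\text{and}\qquad\int\frac{\lambda(A_r(x))}{\lambda(B(x,\theta r(x)))}\,\lambda(dx)\le\kappa_\theta .$$

*Proof.* Partition $A_r(y)$ into at most $\kappa_\theta$ sets $P$ of diameter at most $\theta r(y)/2$. By (2), $P\subset B(x,\theta r(x))$ for all $x\in P$. So each $P$ contributes at most 1 to the first integral. Integrating in $y$ and using symmetry gives the second bound. ∎

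The positivity assumption holds for $\lambda=\mu$ and $r=r_\alpha$, because $r_\alpha$ vanishes only at atoms. It also holds for empirical measures and for constant $r>0$.

*Proof of Proposition 1.* Let $D_i$ be the number of mutual neighbors of $i$. Partition the mutual neighbors of 0 into at most $\kappa_1=9^d$ groups of diameter at most $R(X_0)/2$. By (2), any two members of a group $P$ are mutual neighbors. Counting also the index 0, we get $D_i\ge|P|$ for $i\in P$. Hence $\sum_{i\sim0}1/D_i\le9^d$. Exchanging the pairs with indices 0 and $i$ in the $i$-th term yields
$$\mathbb E\sum_{i\sim0}\frac{g(X_i,Y_i)}{D_0}=\mathbb E\Big[g(X,Y)\sum_{i\sim0}\frac1{D_i}\Big]\le9^d\,\mathbb Eg(X,Y).\qquad∎$$

The quantity $V_\alpha(x)$ is nondecreasing in $\alpha$, and $V_\alpha(x)\le\alpha$ whenever $r_\alpha(x)>0$. It may jump as $\alpha$ varies. The next lemma shows that a small change in $\alpha$ causes a large jump only on a set of small measure.

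**Lemma 2** *There is a constant $K_d$ such that, for all $\mu$, $0<\alpha<1$ and $0<\varepsilon\le1/2$,*
$$\mu\{V_{(1-\varepsilon)\alpha}<\varepsilon V_\alpha\}\le K_d\,\varepsilon .$$

*Proof.* Let $\beta=(1-\varepsilon)\alpha$ and call the set $E$. On $E$ we have $r_\alpha>0$, since otherwise $V_\beta=V_\alpha$. Therefore $V_\beta<\varepsilon\alpha$ on $E$. Split $E$ into $E_1=E\cap\{r_\beta\ge r_\alpha/3\}$ and $E_2=E\setminus E_1$.

For $x\in E_1$,
$$\mu(B(x,r_\alpha(x)/6))\le V_\beta(x)<\varepsilon\,\mu(A_{r_\alpha}(x)).$$
Lemma 1 and Markov's inequality give $\mu(E_1)\le\kappa_{1/6}\,\varepsilon$.

For $E_2$, let $F_y=\{x\in E_2:\|x-y\|\le r_\beta(x)\}$. By Fubini's theorem, $\beta\mu(E_2)\le\int\mu(F_y)\,\mu(dy)$. If $x\in F_y$, then $3\|x-y\|<r_\alpha(x)\le r_\alpha(y)+\|x-y\|$, so that $\|x-y\|<r_\alpha(y)$. Consequently
$$F_y\subset\{x:r_\beta(y)<\|x-y\|<r_\alpha(y)\}\ \cup\ \big(E\cap A_{r_\beta}(y)\big).$$
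The open annulus has mass at most $\alpha-\beta=\varepsilon\alpha$. By Lemma 1, the second set has mass at most $\varepsilon\alpha\int_{A_{r_\beta}(y)}d\mu/V_\beta\le\kappa_{1/2}\,\varepsilon\alpha$. Thus $\mu(E_2)\le2(1+\kappa_{1/2})\varepsilon$. ∎

*Proof that (ii) and (iii) are equivalent.* Let $N$ and $N_\beta$ count the observations $X_1,\dots,X_n$ in $B(X,R(X)/2)$ and in $B(X,r_\beta(X)/2)$, respectively. By (2), $M\ge N$. Conversely, apply Lemma 1 to $r=R$ and the empirical measure of $X_0,\dots,X_n$. By exchangeability,
$$\mathbb E\Big[\frac{1+M}{1+N}\Big]\le\kappa_{1/2}.$$
Hence (ii) holds if and only if $N\to\infty$ in probability.

Given $X$, the variable $N_\beta$ is $\mathrm{Bin}(n,V_\beta(X))$. The open ball of radius $r_\beta(X)$ around $X$ has mass at most $\beta$, and the closed ball has mass at least $\beta$. Therefore
$$\begin{aligned}\mathbb P(R(X)<r_\beta(X)\mid X)&\le\mathbb P(\mathrm{Bin}(n,\beta)\ge k),\\ \mathbb P(R(X)>r_\beta(X)\mid X)&\le\mathbb P(\mathrm{Bin}(n,\beta)<k).\end{aligned}\tag{3}$$
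Fix $0<\varepsilon\le1/2$, and put $\alpha=k/n$, $\alpha_-=(1-\varepsilon)\alpha$ and $\alpha_+=\alpha/(1-\varepsilon)$. Since $k\to\infty$, (3) shows that $N_{\alpha_-}\le N\le N_{\alpha_+}$ with probability tending to 1.

Assume (iii). Lemma 2 gives $\limsup_n\mathbb P(nV_{\alpha_-}(X)\le t)\le K_d\varepsilon$ for every $t$. By Chebyshev's inequality, letting $t\to\infty$, we obtain $\limsup_n\mathbb P(N\le s)\le K_d\varepsilon$ for every $s$. As $\varepsilon$ is arbitrary, (ii) follows.

Assume (ii). Then $N_{\alpha_+}\to\infty$ in probability. Markov's inequality gives $\mathbb P(nV_{\alpha_+}(X)\le t)\le2\,\mathbb P(N_{\alpha_+}\le2t)\to0$ for every $t>0$. By Lemma 2 at level $\alpha_+$, we have $\limsup_n\mathbb P(nV_\alpha(X)\le t)\le K_d\varepsilon$, and (iii) follows.

*Proof that (i) and (ii) are equivalent.* By (1), (i) implies (ii). For the converse we follow Stone (1977). With $v(x)=\mathbb V[Y\mid X=x]$,
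$$\mathcal E_{n,k}=\mathbb E\sum_iW_i^2v(X_i)+\mathbb E\Big[\sum_iW_im(X_i)-m(X)\Big]^2.\tag{4}$$
By Proposition 1, the first term is at most $t\,\mathbb E[1/\max(M,1)]+9^d\,\mathbb E(v(X)-t)_+$ for every $t>0$. Under (ii), it therefore tends to 0.

Let $g$ be bounded and uniformly continuous. By Jensen's inequality and Proposition 1, the square root of the second term is at most
$$(1+3^d)\|m-g\|_{L^2(\mu)}+\Big(\mathbb E\Big[\sum_iW_ig(X_i)-g(X)\Big]^2\Big)^{1/2}.$$
On the support of $\mu$ we have $r_{2k/n}\to0$, so $R(X)\to0$ in probability by (3). Also $\mathbb P(M=0)\to0$. Hence the last expectation tends to 0. Since such functions $g$ are dense in $L^2(\mu)$, (i) follows. ∎

### 4.2 Proof of Corollary 1

Put $\alpha=k/n$.

(i) For almost every $x$, there is $c=c(x)>0$ such that, for all small $\beta$,
$$V_\beta(x)\ge c\,\mu(B(x,r_\beta(x)))\ge c\beta .$$
So $nV_\alpha(X)\to\infty$ almost surely, and Theorem 1 applies.

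For the almost sure statement, condition on $X=x$. If $x$ is an atom, then almost surely $R(x)=0$ eventually, and the strong law of large numbers applies. Otherwise $\mu(B(x,r_{2\alpha}(x)))\le2\alpha/c$ for large $n$. As in Devroye (1981), we use that $\mu$-almost every $x$ is a Lebesgue point of $m$ with respect to $\mu$. At such a point,
$$Z=\sum_{i=1}^n|m(X_i)-m(x)|\,\mathbf 1_{\{X_i\in B(x,r_{2\alpha}(x))\}}$$
has mean $o(k)$, and its summands are bounded and independent.

Fix $\varepsilon>0$. By (3) and Bernstein's inequality, outside an event of probability $O(e^{-c'k})$ for some $c'>0$,
$$r_{\alpha/2}(x)\le R(x)\le r_{2\alpha}(x),\qquad M\ge N_{\alpha/2}\ge ck/4,\qquad Z\le\varepsilon k .$$
When these hold, $|\sum_iW_im(X_i)-m(x)|\le4\varepsilon/c$. Moreover, by Hoeffding's inequality, the conditional probability given the $X_i$ that $|\sum_iW_i(Y_i-m(X_i))|>\varepsilon$ is then exponentially small in $k$. The Borel–Cantelli lemma completes the proof.

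(ii) For almost every $x$, there is $s(x)>0$ with $\mu(B(x,h))\le h^{s(x)}$ for small $h$. Then $\alpha^{1/s(x)}\le r_\alpha(x)\le1$ for small $\alpha$. Given $\varepsilon>0$, we may thus choose $A$ such that $F=\{\alpha^A<r_\alpha\le1\}$ has mass at least $1-\varepsilon$ for large $n$.

The set $F$ is covered by at most $1+A\log_2n$ sets of the form $\{h/2<r_\alpha\le h\}$. On such a set,
$$\frac{\alpha}{V_\alpha(x)}\le\frac{\mu(B(x,h))}{\mu(B(x,h/4))},$$
and the right side has integral at most $\kappa_{1/4}$ by Lemma 1 with $r\equiv h$. Markov's inequality now gives
$$\mathbb P(nV_\alpha(X)\le t)\le\varepsilon+t\,\kappa_{1/4}(1+A\log_2n)/k .$$
So condition (iii) of Theorem 1 holds. ∎

### 4.3 Proof of Theorem 2

We use two constructions, both of which return in Section 4.6. The first deprives $X$ of neighbors. Given a center $a$, a length $h$ and an integer $J\ge1$, put $t_j=h8^{-j}$. Define the *shells* $C_j=\{x:t_j/2\le\|x-a\|\le t_j\}$ for $1\le j\le J$, and the *core* $B(a,t_{J+1})$.

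**Lemma 3** *Suppose that the core contains at least $k+1$ observations, and that every observation in $B(a,3h/8)$ lies in the core or in a shell. If $X\in C_j$, then all mutual neighbors of $X$ lie in $C_j$.*

*Proof.* For $i\le J+1$, we have $R\le2t_i$ on $B(a,t_i)$. So the mutual neighbors of $X$ lie in $B(a,3t_j)$, which misses the shells of smaller index. A point of $B(a,t_{j+1})$ has $R\le t_j/4$ and is at distance at least $3t_j/8$ from $X$. It is therefore not a mutual neighbor. ∎

The second construction produces bias. For an integer $g\ge1$, cut $[0,1/2]^d$ into $g^d$ cubic *cells* of side $h=1/(2g)$. Let $U_a=B(a,h/8)$, where $a$ runs over the centers of the cells.

**Lemma 4** *Let $0<b\le\min\{k/(8n),\operatorname{vol}U_a\}$. Spread mass $b$ uniformly on each $U_a$, and the remaining mass uniformly on $Q\setminus[0,1/2]^d$. This density is at most 2. Put*
$$\phi_a(x)=\operatorname{sign}(x_1-a_1)\min\{|x_1-a_1|,(h/8-\|x-a\|)_+\}.$$
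*For some signs $\epsilon_a$, the 1-Lipschitz function $m=\sum_a\epsilon_a\phi_a$ and the response $Y=m(X)$ give $\mathcal E_{n,k}\ge c_d\,g^dbh^2$, where $c_d>0$ depends only on $d$.*

*Proof.* Averaged over all signs, the risk is $\sum_a\mathbb Ee_a^2$, where $e_a=\sum_iW_i\phi_a(X_i)-\phi_a(X)$.

Condition on $X=x\in U_a$. With probability at least $7/8$, the ball $U_a$ contains fewer than $k$ of $X_1,\dots,X_n$. Then $R\ge3h/8>\operatorname{diam}U_a$ on $U_a$, so all observations in $U_a$ receive the same weight. Given their number, $\sum_{i\geq1}\phi_a(X_i)$ has a symmetric law. Hence $|e_a|\ge|\phi_a(x)|$ with probability at least $7/16$. Finally, by scaling, $\int\phi_a^2\,d\mu$ is a positive dimensional constant times $bh^2$. ∎

*Sequences that are not admissible.* If $k_n$ is bounded along a subsequence, take a uniform design and use (1) with $M\le k_n$. If $k_n/n\ge\gamma>0$ along a subsequence, use Lemma 4 with $g=1$ and $b=\min\{\gamma/8,\operatorname{vol}U_a\}$. The single sign does not affect the risk, so this is one fixed distribution.

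*Admissible sequences.* We construct $\mu$ on $[0,1]$, which we identify with a segment in $\mathbb R^d$. After stage $i$ there will be $q_i$ disjoint closed intervals of length $\ell_i$. We start from $[0,1]$, with $q_0=\ell_0=1$.

At stage $i$, choose $n_i>n_{i-1}$ so large that, writing $k=k_{n_i}$, we have $k\ge2$ and $u_i=\lfloor n_i/(4kq_{i-1})\rfloor\ge i$. Cut each current interval into $u_i$ *blocks* of length $h_i=\ell_{i-1}/u_i$. Put $t_j=h_i8^{-j}$ and $\ell_i=t_{4k}/2$. In a block with midpoint $a$, keep the intervals
$$I_j=[a+t_j-\ell_i,\ a+t_j],\qquad1\le j\le4k .$$
Then $q_i=4ku_iq_{i-1}\le n_i$ and $q_i/n_i\to1$. Let $\mu$ be the measure that gives mass $1/q_i$ to each interval of stage $i$, for all $i$. It is atomless and lives on a line, so ties have probability zero.

Take $n=n_i$. With probability $1/2$, the point $X$ lies in an interval $I_j$ with $j\le2k$. Condition on this interval, and apply Lemma 3 to its block with $J=2k$. The core has mass $2k/q_i\ge2k/n$, so it contains at least $k+1$ observations with probability tending to 1. With probability tending to $1/e$, the interval $I_j$ contains exactly one of $X_1,\dots,X_n$.

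On both events, Lemma 3 gives $M\le1$. Also $R\ge3t_j/8>\ell_i$ on $I_j$, because $k\ge2$, so in fact $M=1$. Hence $\liminf_i\mathbb P(M=1)\ge1/(2e)$, and (1) proves inconsistency.

*The bound on balls.* Suppose that $\liminf k_n/\log n<\infty$. Choose the $n_i$ with $k_{n_i}\le A\log n_i$, and let $s=1/(4+8A\log8)$. Let $b_i=4k/q_i$ be the mass of a block. For $n_i$ large enough,
$$1/\ell_i=2u_i8^{4k}/\ell_{i-1}\le n_i^{1/(2s)},\qquad\text{so that}\qquad1/q_i\le b_i\le n_i^{-1/2}\le\ell_i^s .$$
An interval of length $r\in(\ell_i,\ell_{i-1}]$ overlaps at most $r/h_i+2$ blocks. Its mass is therefore at most
$$\Big(\frac r{h_i}+2\Big)b_i=\frac r{\ell_{i-1}q_{i-1}}+2b_i\le r\,\ell_{i-1}^{s-1}+2\ell_i^s\le3r^s .$$
This gives $\mu(B(x,h))\le6h^s$. ∎

### 4.4 Proof of Theorem 3

*Reduction to an overshoot.* Let $\xi_j=1-U_j$, and let $w_N$ be the mass of the triadic Cantor interval of level $N$ that contains $X$. Then
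$$S_N:=-\log w_N=\log(N+1)+\sum_{j\le N}\xi_j\log j .$$
Put $\alpha=k/n$, $a=\log(1/\alpha)$ and $\tau=\min\{N:S_N>a\}$. Cantor intervals of level $N$ have length $3^{-N}$ and are at least $3^{-N}$ apart. Hence $3^{-\tau}\le r_\alpha(X)\le3^{1-\tau}$, and
$$\mu(B(X,r_\alpha(X)/4))\le w_\tau,\qquad w_{\tau+1}\le V_\alpha(X).$$
The first inequality and Lemma 1 give $\mathbb E[V_\alpha(X)/w_\tau]\le\kappa_{1/4}$. Since $\tau$ is a stopping time, the second gives $\mathbb E[w_\tau/V_\alpha(X)]\le\mathbb E[w_\tau/w_{\tau+1}]=2$. By Theorem 1, consistency is thus equivalent to
$$\log(nw_\tau)=\log k-(S_\tau-a)\to\infty\quad\text{in probability}.\tag{5}$$

Let $T=\sqrt{2a}$, which tends to infinity. We show below that $(S_\tau-a)/T$ converges in law to the uniform distribution on $[0,1]$. Then (5) holds if and only if $\liminf(\log k)/T\ge1$. This is the stated condition: we always have $T\le\sqrt{2\log n}$, and $T\sim\sqrt{2\log n}$ along the indices for which $\log k\le\sqrt{2\log n}$.

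*The law of the overshoot.* Realize $\xi_j$ as the indicator that a unit rate Poisson process meets $(\log j,\log(j+1)]$, an event of probability $1/(j+1)$. Put $j_1=\lceil e^{T/4}\rceil$ and $j_2=\lceil e^{T/2}\rceil$. Let $Z$ be the number of Poisson points in $(\log j_1,\log j_2]$, let $G$ be their sum, and let $G'=\sum_{j_1\le j<j_2}\xi_j\log j$. Then $G\ge G'$ and
$$\mathbb E(G-G')\le\sum_{j\ge j_1}\Big(\frac{\log(j+1)}j-\frac{\log j}{j+1}\Big)\to0 .\tag{6}$$

For $N>j_2$, the intervals $I_N=[S_{N-1}-G',\,S_N-G')$ depend only on the $\xi_j$ with $j\notin[j_1,j_2)$. If $a-G'\in I_N$, then $\tau=N$, and $S_\tau-a$ is the distance from $a-G'$ to the right endpoint of $I_N$.

Let $j_\pm=\lceil\exp(T\pm T^{4/5})\rceil$. We have $\mathbb ES_N=\frac12\log^2N+O(\log N)$ and $\mathbb VS_N=O(\log^3N)$. By Chebyshev's inequality, $S_{j_-}<a-1$ and $S_{j_+}>a+1$ with probability tending to 1. So, by (6), with probability tending to 1 the point $a-G$ lies in some $I_N$ with $j_-<N\le j_+$. These intervals are of two kinds:

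- the *long* ones, with $\xi_N=1$, have length $\log(N+1)=(1+o(1))T$, uniformly in $N$;
- the *short* ones, with $\xi_N=0$, have length $\log(1+1/N)$, and their total length is $O(T^{4/5})$.

Now condition on the intervals and on $Z$. We may assume $Z\ge T/8$, since this has probability tending to 1. Then $G$ is a sum of $Z$ independent uniform variables on an interval of length $(1+o(1))T/4$. Its density is log-concave, hence unimodal and bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). Both the supremum and the total variation of this density are therefore $O(T^{-3/2})$.

It follows that $a-G$ falls in a short interval with probability $o(1)$. Moreover, replacing the density of $a-G$ by its average on each long interval changes it by $O(T\cdot T^{-3/2})=o(1)$ in $L^1$. So the relative position of $a-G$ in its interval is asymptotically uniform. In particular, $a-G$ is at distance more than 1 from both endpoints with probability tending to 1. By (6), the same limit law holds for $a-G'$, which proves the claim. ∎

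### 4.5 Proofs of Theorem 4 and Corollary 2

Let $\nu$ be the doubling measure, $f=d\mu/d\nu$ and $\delta=p^5/24$. Write $\mathcal S$ for the support of $\mu$, and let
$$E_\alpha=\{x\in\mathcal S:V_\alpha(x)<\delta\alpha\}$$
be the set on which $\mu$ fails to double at mass $\alpha$. The main step is to control this set.

**Lemma 5** *The quantity $\alpha\int_{E_\alpha}d\mu/V_\alpha$ is at most $28p^{-8}H$, and it tends to 0 as $\alpha\to0$.*

The proof compares it with the truncated maximal function
$$f_h^*(y)=\sup_{0<s\le h}\frac{\mu(B(y,s))}{\nu(B(y,s))},\qquad f^*=f^*_\infty .$$
Maximal functions were used in the analysis of nearest neighbor entropy estimates by Jiao et al. (2018). We need three standard facts (Heinonen, 2001, Chapters 1 and 2):

- A family of balls with bounded positive radii has a disjoint subfamily whose fivefold dilates cover its union.
- Consequently $\nu\{g^*>t\}\le p^{-3}t^{-1}\int g\,d\nu$ for every $g\ge0$.
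- As $h\to0$, $f_h^*\to f$ $\nu$-almost everywhere.

*Proof.* Set $\Delta(h)=\int(f^*_h-12f)_+\,d\nu$. We first bound $\Delta$ by the classical $L\log L$ argument. Let $\varphi(t)=t\log t-t+1\ge0$, so that $H=\int\varphi(f)\,d\nu$. Applying the second fact to $f\mathbf 1_{\{f>t/2\}}$ at level $t/2$ gives
$$\int(f^*-6)_+\,d\nu\le\int_6^\infty\frac{2}{p^3t}\int_{\{f>t/2\}}f\,d\nu\,dt=\frac2{p^3}\int f\log^+\frac f3\,d\nu\le\frac{2H}{p^3},$$
because $t\log^+(t/3)\le\varphi(t)$. Next, $t\log t\ge-1/e$ implies $(6-12t)_+\le12\varphi(t)$. Adding the two bounds, we get $\Delta(h)\le\Delta(\infty)\le14p^{-3}H$. By dominated convergence, $\Delta(h)\to0$ as $h\to0$.

We may assume that $E_\alpha$ is nonempty. Write $r=r_\alpha$ and $h=2\sup_{\mathcal S}r$. By compactness, $\inf_{x\in\mathcal S}\mu(B(x,\varepsilon))>0$ for every $\varepsilon>0$, so $h\to0$ as $\alpha\to0$.

On $E_\alpha$ we have $r>0$. Choose a countable set $\mathcal T\subset E_\alpha$ such that the balls $B_z=B(z,r(z)/25)$, $z\in\mathcal T$, are disjoint and their dilates $5B_z$ cover $E_\alpha$. For $x\in5B_z$ we have $r(x)\ge4r(z)/5$, so $5B_z\subset B(x,r(x)/2)$. Hence $V_\alpha\ge\mu(5B_z)>0$ on $5B_z$, and
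$$\int_{E_\alpha}\frac{d\mu}{V_\alpha}\le|\mathcal T|.$$

For $y\in B_z$, we have $B(z,r(z))\subset B(y,26r(z)/25)\subset32B_z$. Five applications of the doubling inequality at $z$ give $f_h^*(y)\ge p^5\alpha/\nu(B_z)$ for $\nu$-almost every such $y$. On the other hand, $\mu(B_z)\le V_\alpha(z)<\delta\alpha$. Therefore
$$\int_{B_z}(f_h^*-12f)\,d\nu\ge p^5\alpha-12\delta\alpha=p^5\alpha/2 .$$
Summing over the disjoint balls yields $\alpha|\mathcal T|\le2p^{-5}\Delta(h)$, and both assertions follow. ∎

We return to Theorem 4. By (4),
$$\mathcal E_{n,k}\le\sigma^2\,\mathbb E\big[\mathbf 1_{\{M>0\}}/M\big]+L^2\,\mathbb P(M=0)+C^2\,\mathbb ER(X)^2.\tag{7}$$
Take $\alpha=k/(2n)$ and define $\eta=\eta(k/n)=\alpha\int_{E_\alpha}d\mu/V_\alpha$. By (3) and Chernoff's bound, $M\ge N_\alpha$ outside an event of probability at most $e^{-k/6}\le3/k$. Writing $V=V_\alpha(X)$, the binomial law of $N_\alpha$ gives
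$$\mathbb E\Big[\frac1{1+N_\alpha}\,\Big|\,X\Big]\le\frac1{nV},\qquad\mathbb P(N_\alpha=0\mid X)\le e^{-nV}\le\frac1{nV}.$$
On $\mathcal S\setminus E_\alpha$ we have $nV\ge p^5k/48$, while $\mathbb E[\mathbf 1_{E_\alpha}(X)/(nV)]=2\eta/k$. Since $\mathbf 1_{\{M>0\}}/M\le2/(1+M)$, we obtain
$$\mathbb E\Big[\frac{\mathbf 1_{\{M>0\}}}M\Big]\le\frac{3+96p^{-5}+4\eta}k,\qquad\mathbb P(M=0)\le2e^{-p^5k/48}+\frac{2\eta}k .$$

The last term of (7) is handled by a known packing argument (compare Liitiäinen et al., 2010). No point lies in $k+1$ of the open balls with centers $X_i$ and radii $R(X_i)/2$. Otherwise, if $X_i$ is the center of the largest of them, all $k+1$ centers would be at distance less than $R(X_i)$ from $X_i$, against the definition of $R$.

All these balls lie in $B(X_0,3\rho)$, so $\sum_{i=0}^nR(X_i)^d\le k(6\rho)^d$. By exchangeability, $\mathbb ER(X)^d\le(6\rho)^dk/n$. Using Jensen's inequality if $d\ge2$, and $R(X)\le2\rho$ if $d=1$, we get
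$$\mathbb ER(X)^2\le36\rho^2(k/n)^{2/d'}.$$
With Lemma 5, this proves Theorem 4. Corollary 2 follows by substitution, since the last two terms of the bound are $o(1/k_n)$. ∎

### 4.6 Proof of Theorem 5

Here $c>0$ denotes constants that depend only on $d$. The upper bound in (i) follows from Theorem 4, with $\nu$ uniform on $Q$, and from the trivial bound $\mathcal E_{n,k}\le16$.

Both classes in the theorem contain the class $\mathcal B$ of densities bounded by 2. We have
$$\mathcal E_{n,k}(\mathcal B)\ge\max\{1/k,\ c(k/n)^{2/d'}\}.\tag{8}$$
The first bound is (1). The second is Lemma 4 with the largest permitted $b$, taking $g=\lceil(n/k)^{1/d}\rceil$ if $d\ge2$ and $g=1$ if $d=1$.

Next let $0<w\le1/2$, and let $J$ be an integer with $1\le J\le k\le wn/8$. Use the cells of Section 4.3 with $g=\lfloor(wn/(8k))^{1/d}\rfloor$. Around the center of each cell, place $J$ shells and a core, with $h=1/(2g)$. Spread mass $1/n$ uniformly on each shell and mass $7k/n$ uniformly on each core. This uses total mass at most $8kg^d/n\le w$. Spread the rest uniformly on $Q\setminus[0,1/2]^d$.

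Each shell or core has mass at most $(2h)^d$ and volume at least $c(h8^{-J})^d$. So, for some $K=K(d)\ge1$, the resulting density satisfies
$$f\le e^{KJ},\qquad\int_{\{f>2\}}f\le w.\tag{9}$$

Suppose that $X$ lies in a given shell. This shell contains none of $X_1,\dots,X_n$ with probability $(1-1/n)^n\ge1/4$. Conditionally on this, the number of observations in the core dominates $\mathrm{Bin}(n,7k/n)$. By Chebyshev's inequality, it exceeds $k$ with probability at least $4/5$, and then $M=0$ by Lemma 3. In the pure noise model, therefore,
$$\mathcal E_{n,k}\ge\mathbb P(M=0)\ge\frac{g^dJ}{5n}\ge\frac{cwJ}k.\tag{10}$$

(i) Take $w=1/(4K)$ and $J=\min(\lfloor H\rfloor,k)$. If $k\le wn/8$, then (9) gives $\int f\log f\le\log2+H/4\le H$, and (10) gives a risk of at least $c\min(1,H/k)$. If $k>wn/8$, the right side of (8) is already bounded below by a constant. Together with (8), this proves the lower bound. The last assertion follows by minimizing over $k$.

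(ii) Let $\psi(J)=\sup\{\Phi(t)/t:2\le t\le e^{KJ}\}$, which is $o(J)$. Take $w=1/(2+\psi(J))$, so that $wJ\to\infty$ as $J\to\infty$. By (9), $\int_Q\Phi(f)\le\Phi(2)+w\psi(J)$, so $f\in\mathcal G$.

Fix $J$. If $k<J$ or $k>wn/8$, then (8) bounds $\mathcal E_{n,k}(\mathcal G)$ below by a positive number independent of $n$. For all other $k$, (8) and (10) give
$$\mathcal E_{n,k}(\mathcal G)\ge c\max\{wJ/k,(k/n)^{2/d'}\}\ge c(wJ/n)^{2/(d'+2)}.$$
Let $n\to\infty$ and then $J\to\infty$. ∎

### 4.7 Proof of Theorem 6

First, every design has a good sequence. For fixed $\alpha$, we have $V_\alpha(X)>0$ almost surely, so $nV_\alpha(X)\to\infty$. A diagonal argument gives $\alpha_n\to0$ such that $n\alpha_n\to\infty$ and $nV_{\alpha_n}(X)\to\infty$ in probability. By monotonicity, $k_n=\lceil n\alpha_n\rceil$ satisfies condition (iii) of Theorem 1. Hence
$$\min_k\mathcal E_{n,k}\to0\qquad\text{whenever }\mathbb EY^2<\infty.\tag{11}$$

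Let $\|\cdot\|_2$ be the $L^2$ norm over the data and $(X,Y)$. Let $\bar Y$ be the truncated response, $\bar m$ its regression function, and $\bar m_k$ the candidate estimates. The truncated responses and the $\lfloor n/2\rfloor$ candidates are bounded by $\log n$. The oracle inequality for data-splitting (Györfi et al., 2002, Theorem 7.1, with $\delta=1$) therefore gives, for an absolute constant $c_0$,
$$\|\hat m_n-\bar m\|_2^2\le2\min_k\|\bar m_k-\bar m\|_2^2+c_0(\log n)^2\,\frac{1+\log n}n .\tag{12}$$

Put $\varepsilon_n=\|Y-\bar Y\|_2$, which tends to 0. Jensen's inequality and Proposition 1 give
$$\|\bar m-m\|_2\le\varepsilon_n,\qquad\|\bar m_k-\bar m\|_2\le\mathcal E_{\lfloor n/2\rfloor,k}^{1/2}+(1+3^d)\varepsilon_n .$$
Universal consistency now follows from (11) and (12).

If $Y$ is bounded, then $\varepsilon_n=0$ for large $n$. The rate follows from (12) and Corollary 2 at sample size $\lfloor n/2\rfloor$, since $2\cdot2^{2/(d+2)}\le3$ for $d\ge2$. ∎
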